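# Auxiliary variables and the constraint qualification for multiobjective optimization problems with D.C. constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong duality theorem of Boţ and Wanka for multiobjective problems with D.C. constraints rests on a constraint qualification of Martinez-Legaz and Volle. We determine which non-empty compact sets in $\mathbb R^n$, $n\ge2$, are projections of a compact set described by finitely many real-valued D.C. constraints fulfilling this qualification. They are the sets with connected interior and the cone property. One constraint and $2n-1$ auxiliary variables always suffice, and some Lipschitz domain needs $2n-1$ variables, whatever the number of constraints. For compact connected domains of class $C^{1,\alpha}$, any number of variables above $2(n-1)(1-\alpha)/(1+\alpha)$ suffices, and in general no number below this value does.

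**Key words:** Multiobjective optimization, D.C. constraints, Constraint qualification, Conjugate duality, Extended formulations

## 1. Introduction

A set given by D.C. constraints is a union of convex pieces indexed by dual variables. Martinez-Legaz and Volle [7] based a scalar duality theory on this fact, and Boţ and Wanka [2] developed its multiobjective counterpart. The constraint qualification used there asks for a Slater point in each non-empty piece.

Every closed subset of $\mathbb R^n$ has a D.C. description (see [13]), but the qualification depends on the description chosen. Introducing auxiliary variables is a customary way of changing it, and this affects neither the efficient nor the properly efficient values. We therefore ask for which compact feasible sets the qualification can be achieved, and how many auxiliary variables it costs.

The closest work known to us concerns descriptions without auxiliary variables. The sublevel sets of D.C. functions at weakly regular values are studied in [10], and the behaviour of their homotopy type under conjugation in [16]. Counting the cost of a description by projection goes back, for polytopes, to Yannakakis [15]. We know of no earlier characterization or bound for the present question.

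We first derive necessary conditions from the qualification. Then we show how local descriptions can be joined into a single constraint. The construction uses the fact that, for one constraint, the qualification is a linear inequality between two conjugate functions, so that it survives their interpolation.

Together these results characterize the sets in question and give the exact worst-case number $2n-1$. In particular, the strong duality theorem of [2] becomes applicable on every compact connected Lipschitz domain.

The last section treats boundaries of class $C^{1,\alpha}$. There the worst-case number is found exactly, except for finitely many $\alpha$ in each dimension, where it is found up to one unit.

## 2. The formulation of the problem

Let $n\ge2$ and $d=n-1$. Let $\mathcal A\subseteq\mathbb R^n$ be non-empty and compact, and let $f_1,\dots,f_k:\mathbb R^n\to\mathbb R$ be convex. We consider

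$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A} f(x),\qquad f(x)=(f_1(x),\dots,f_k(x))^T.$$

For an integer $r\ge0$ and convex functions $g_i,h_i:\mathbb R^n\times\mathbb R^r\to\mathbb R$, $i\in I_m=\{1,\dots,m\}$, put

$$\varphi=\max_{i\in I_m}(g_i-h_i),\qquad \mathcal E=\{z=(x,t):\varphi(z)\le0\}.$$

Suppose that $\mathcal A$ is the projection of $\mathcal E$ onto $\mathbb R^n$. Then $(x,t)\in\mathcal E$ is efficient for the objective $f(x)$ on $\mathcal E$ if and only if $x$ is efficient to $(P)$. The same holds for proper efficiency in the sense of Geoffrion.

For $z^*=(z_1^*,\dots,z_m^*)$ in the convex set $\Pi=\prod_i\operatorname{dom}(h_i^*)$, let

$$\tilde g_{z^*}(z)=\max_{i\in I_m}\big[g_i(z)+h_i^*(z_i^*)-\langle z_i^*,z\rangle\big],\qquad \mathcal E_{z^*}=\{z:\tilde g_{z^*}(z)\le0\}.$$

By Young's inequality,

$$\tilde g_{z^*}(z)\ge\varphi(z),\quad\text{with equality if } z_i^*\in\partial h_i(z)\text{ for all } i.\tag{1}$$

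Thus $\mathcal E$ is the union of the convex sets $\mathcal E_{z^*}$. For real-valued data, the constraint qualification of [2] and [7] reads as follows.

$$(CQ)\quad\Big|\ \text{If } z^*\in\Pi \text{ and } h_i^*(z_i^*)\le g_i^*(z_i^*)\text{ for all } i,\text{ then } \tilde g_{z^*}\text{ takes a negative value.}$$

**DEFINITION 2.1** *The functions $g_i,h_i$ form an extended formulation of $\mathcal A$ with $r$ auxiliary variables if $\mathcal E$ is compact, its projection is $\mathcal A$, and $(CQ)$ is fulfilled. The least such $r$, with $m$ arbitrary, is denoted by $r(\mathcal A)$. If there is none, $r(\mathcal A)=+\infty$.*

**DEFINITION 2.2** *The set $\mathcal A$ has the cone property if there is $\rho>0$ such that each point of $\mathcal A$ lies in a convex subset of $\mathcal A$ containing a ball of radius $\rho$.*

A *Lipschitz domain*, or a *domain of class $C^{1,\alpha}$*, is here a compact set with non-empty connected interior which near each boundary point is, after a rigid motion, the hypograph of a function of that class. Such sets have the cone property.

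We write $B(c,\rho)$ for closed Euclidean balls. The letter $C$ denotes positive constants which may change from line to line.

## 3. Necessary conditions for the constraint qualification

In this section an extended formulation of $\mathcal A$ is given, and $U$ is a closed ball containing $\mathcal E$. Part (c) of the next lemma is Robinson's error bound argument [11], applied to the pieces.

**LEMMA 3.1**

*(a) The function $\tilde g_{z^*}$ takes a negative value for every $z^*\in\Pi$.*

*(b) There is $\mu>0$ such that $\min_{\mathcal E}\tilde g_{z^*}\le-\mu$ whenever $z\in U$ and $z_i^*\in\partial h_i(z)$, $i\in I_m$.*

*(c) There is $L>0$ such that $\operatorname{dist}(z,\mathcal E)\le L\max\{\varphi(z),0\}$ for $z\in U$.*

*Proof.*

(a) Join the given element of $\Pi$ by a segment to one whose piece is non-empty. The functions $h_i^*$ are finite, convex and lower semicontinuous on this segment, hence continuous on it.

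As $\mathcal E$ is compact, the points of the segment with a non-empty piece form a closed set. At such a point $h_i^*(z_i^*)\le g_i^*(z_i^*)$ for all $i$. So $(CQ)$ provides a Slater point, which remains one for the nearby points of the segment. The set is therefore also open, and it is the whole segment. Applying $(CQ)$ at the given element proves (a).

(b) The pairs $(z,z^*)$ in question form a compact set (cf. [12, Theorem 24.7]). On it $h_i^*(z_i^*)=\langle z_i^*,z\rangle-h_i(z)$, so $\min_{\mathcal E}\tilde g_{z^*}$ is continuous there. It is negative by (a) and (1).

(c) Let $\varphi(z)>0$. Take $z^*$ as in (b) and $z'\in\mathcal E$ with $\tilde g_{z^*}(z')\le-\mu$. By (1) and convexity,

$$z+\frac{\varphi(z)}{\varphi(z)+\mu}(z'-z)\in\mathcal E_{z^*}\subseteq\mathcal E.$$

Hence $L=\operatorname{diam}(U)/\mu$ will do. $\square$

**THEOREM 3.1** *Let $\mathcal A$ have an extended formulation with $r$ auxiliary variables.*

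*(a) The set $\mathcal A$ has the cone property and its interior is connected.*

*(b) There are bounded maps $p:\mathcal A\to\mathbb R^n$ and $v:\mathcal A\to\mathbb R^r$ such that, for $x,x'\in\mathcal A$ and $\theta\in[0,1]$,*

$$\operatorname{dist}\big(x+\theta(x'-x),\mathcal A\big)\le\theta\Big(\langle p(x')-p(x),x'-x\rangle+|v(x')-v(x)|^2\Big).\tag{2}$$

*(c) If $r=0$, every point outside $\mathcal A$ is the origin of a half-line which misses $\mathcal A$.*

*Proof.*

(a) Let $z\in\mathcal E$ and $z_i^*\in\partial h_i(z)$. The functions $\tilde g_{z^*}$ obtained in this way have a common Lipschitz constant on each bounded set. By Lemma 3.1(b), the convex set $\mathcal E_{z^*}$ contains, besides $z$, a ball whose radius does not depend on $z$. Projection gives the cone property.

Let $S$ be the union of the non-empty open convex sets $\{\tilde g_{z^*}<0\}$, $z^*\in\Pi$. Along a segment in $\Pi$ each of these sets meets all the nearby ones, so $S$ is connected. Each of them is dense in its piece, so $S$ is dense in $\mathcal E$. The projection of $S$ is thus open, connected and dense in $\mathcal A$. Since $\operatorname{int}\mathcal A$ lies between this set and its closure, it is connected.

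(b) Put $h=L\sum_i h_i$. For each $x\in\mathcal A$ choose $z=(x,t)\in\mathcal E$ and $(p,\tau)\in\partial h(z)$. Set $p(x)=p$ and, following Minty's parametrization [9], $v(x)=t+\tau$. Both maps are bounded.

Let primes mark the objects chosen for $x'$, and let $z_\theta=z+\theta(z'-z)$. The convexity of $g_i$ and the feasibility of $z,z'$ yield

$$g_i(z_\theta)-h_i(z_\theta)\le(1-\theta)h_i(z)+\theta h_i(z')-h_i(z_\theta).$$

The right-hand sides are non-negative. Lemma 3.1(c) and the subgradient inequalities at $z$ and $z'$ now give

$$\begin{aligned}\operatorname{dist}(z_\theta,\mathcal E)&\le(1-\theta)h(z)+\theta h(z')-h(z_\theta)\\&\le\theta(1-\theta)\big(\langle p'-p,x'-x\rangle+\langle\tau'-\tau,t'-t\rangle\big).\end{aligned}$$

The last bracket is non-negative, and $\langle\tau'-\tau,t'-t\rangle\le|v(x')-v(x)|^2$. Projecting onto $\mathbb R^n$ we obtain (2).

(c) Let $g_i(x)>h_i(x)$ and $\xi\in\partial g_i(x)$. If $\xi$ belonged to $\operatorname{dom}(h_i^*)$, the function $g_i+h_i^*(\xi)-\langle\xi,\cdot\rangle$ would have a positive minimum at $x$, contrary to Lemma 3.1(a).

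Hence there is $e\ne0$ with $\langle\xi,e\rangle\ge\langle\xi',e\rangle$ for all $\xi'\in\operatorname{dom}(h_i^*)$. For $s\ge0$ it follows that

$$g_i(x+se)-g_i(x)\ge s\langle\xi,e\rangle\ge h_i(x+se)-h_i(x),$$

so that $x+se\notin\mathcal A$. $\square$

**REMARK 3.1** Part (b) uses only the error bound in Lemma 3.1(c). This bound also holds if Slater points are required merely for $z_i^*\in\partial h_i(z)$ with $z\in\mathcal E$. Indeed, the compactness argument then gives a uniform $\mu$ for $z$ near $\mathcal E$, and on the rest of $U$ the function $\varphi$ has a positive lower bound. The lower bounds in Theorems 5.2 and 6.2 therefore remain valid under this weaker qualification.

## 4. The construction of extended formulations

We now describe the local data from which an extended formulation will be assembled.

**DEFINITION 4.1** *Let $b\ge1$ be an integer and $0<\lambda<1$. A $(b,\lambda)$-family in $\mathcal A$ consists of a point $c\in\operatorname{int}\mathcal A$ and convex functions $G_\omega,H_\omega:\mathbb R^n\to\mathbb R$, $\omega\in\{1,\dots,b\}^{\mathbb N}$, with the following properties.*

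*(i) $G_\omega(c)\le0$, the $G_\omega$ have a common Lipschitz constant, and the $H_\omega$ are $\frac12$-Lipschitz.*

*(ii) For each bounded set there is $C$ such that on this set $|G_\omega-G_{\omega'}|+|H_\omega-H_{\omega'}|\le C\lambda^{2l}$, whenever $\omega$ and $\omega'$ agree in their first $l\ge0$ terms.*

*(iii) The sets $\mathcal A_\omega=\{x:\max\{G_\omega(x),2|x-c|\}\le H_\omega(x)\}$ are contained in $\mathcal A$.*

The family is said to *cover* the union of the sets $\mathcal A_\omega$.

In the next proof the sequences $\omega$ are placed on a Cantor set in $\mathbb R^r$, as in the singular maps of Whitney [14] and Kaufman [6]. Here the values to be interpolated are pairs of conjugate functions.

**THEOREM 4.1** *Let $r\ge1$ and let $\operatorname{int}\mathcal A$ be connected. Assume that $\mathcal A$ is covered by finitely many families, the parameters of each satisfying $b\lambda^r<1$. Then $\mathcal A$ has an extended formulation with $r$ auxiliary variables and one constraint.*

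*Proof.* Fix $R$ with $\mathcal A\subseteq B(0,R)$.

*Step 1: pairs of conjugates.* Let $\mathcal C$ be the set of pairs $u=(\gamma,\eta)$ of lower semicontinuous convex functions on $\mathbb R^n$ such that $\gamma-\frac14|\cdot|^2$ is bounded, while $\eta$ is bounded on $B(0,1)$ and equals $+\infty$ elsewhere. This set is convex. We measure distances in it by the larger of the two uniform distances, taken on $\mathbb R^n$ and on $B(0,1)$ respectively. Recall that conjugation preserves uniform distances. Put

$$\mathcal F(u)=\{x:\gamma^*(x)\le\eta^*(x)\},\qquad \mu(u)=\inf_{B(0,1)}(\gamma-\eta).$$

The function $\mu$ is concave and continuous. The set $\mathcal F(u)$ shrinks when $\gamma$ decreases or $\eta$ increases. Since $\gamma^*-\eta^*$ is continuous and coercive, the set

$$\mathcal G=\{u\in\mathcal C:\mu(u)>0,\ \mathcal F(u)\subseteq\operatorname{int}\mathcal A\}$$

is open in $\mathcal C$. Consequently, any two points of a component of $\mathcal G$ can be joined by a polygonal path in $\mathcal G$.

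For $c\in\operatorname{int}\mathcal A$ and $0<\delta<\operatorname{dist}(c,\partial\mathcal A)$, let

$$g_c(x)=\max\{2|x-c|,|x|^2-R^2\},\qquad h_{c,\delta}(x)=|x-c|+\delta,\qquad u_{c,\delta}=(g_c^*,h_{c,\delta}^*).$$

We have $\mathcal F(u_{c,\delta})\subseteq B(c,\delta)$. Moreover $g_c(c)=0$ gives $g_c^*\ge\langle\cdot,c\rangle$, so $\mu(u_{c,\delta})\ge\delta$. These pairs depend continuously on $(c,\delta)$, which ranges over a connected set. Hence they all lie in one component $\mathcal G_0$ of $\mathcal G$.

*Step 2: the tree of one family.* Consider one of the given families, fix $\delta$ as above for its point $c$, and set

$$g_\omega=\max\{G_\omega,g_c\},\qquad h_\omega=\max\{H_\omega,h_{c,\delta}\},\qquad u_\omega=(g_\omega^*,h_\omega^*).$$

Outside a bounded set independent of $\omega$, these functions coincide with $g_c$ and $h_{c,\delta}$. Thus $u_\omega\in\mathcal C$. Since $g_\omega(c)=0$ and $h_\omega\ge h_{c,\delta}$, we have $\mu(u_\omega)\ge\delta$. Furthermore,

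$$\mathcal A_\omega\subseteq\mathcal F(u_\omega)\subseteq\mathcal A_\omega\cup B(c,\delta)\subseteq\mathcal A.\tag{3}$$

By (ii), there is $\varepsilon>0$ such that

$$\|u_\omega-u_{\omega'}\|\le\varepsilon\lambda^{2l}\quad\text{if }\omega,\omega'\text{ agree in their first } l\text{ terms.}\tag{4}$$

We make two reductions. Reading the terms of $\omega$ in blocks of length $j$ replaces $(b,\lambda)$ by $(b^j,\lambda^j)$. As $b\lambda^r<1$, we may therefore assume that the unit ball of $\mathbb R^r$ contains $b$ disjoint balls of radius $2\lambda$. Next, splitting the family into finitely many according to an initial block of $\omega$, we may assume that $2\varepsilon<\delta$.

For a word $w$ of length $l$, let $\bar w=(w,1,1,\dots)$ and

$$u_w=(g_{\bar w}^*-2\varepsilon\lambda^{2l},\ h_{\bar w}^*).$$

Then $\mu(u_w)\ge\delta-2\varepsilon$, and $u_w\to u_\omega$ along the initial words of $\omega$.

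Let $w'$ arise from $w$ by appending one letter, and let $(\gamma,\eta)=(1-\theta)u_w+\theta u_{w'}$ with $\theta\in[0,1]$. By (4),

$$\gamma\le g_{\bar w'}^*-(1-\theta)\varepsilon\lambda^{2l},\qquad \eta\ge h_{\bar w'}^*-(1-\theta)\varepsilon\lambda^{2l}.$$

So $\gamma^*-\eta^*\ge g_{\bar w'}-h_{\bar w'}$. By (3), $\mathcal F(u)\subseteq\mathcal A$ for all $u\in[u_w,u_{w'}]$.

The pair $u_\emptyset=(\gamma_\emptyset,\eta_\emptyset)$ of the empty word belongs to $\mathcal G$. Indeed, $\mathcal F(u_\emptyset)$ lies in the open subset $\{g_\omega<h_\omega\}$ of $\mathcal A$, where $\omega=(1,1,\dots)$. Consider the polygonal path

$$(\gamma_\emptyset,\eta_\emptyset)\ \longrightarrow\ (\gamma_\emptyset,h_{c,\delta}^*)\ \longrightarrow\ u_{c,\delta}.$$

On the first segment $\mathcal F(u)\subseteq\mathcal F(u_\emptyset)$, and on the second $\mathcal F(u)\subseteq B(c,\delta)$. At all three vertices $\mu\ge\delta-2\varepsilon$. The path thus lies in $\mathcal G$, and $u_\emptyset\in\mathcal G_0$.

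*Step 3: interpolation.* Fix $u_0\in\mathcal G_0$ and join it to the pair $u_\emptyset$ of each family by a polygonal path in $\mathcal G_0$. These paths and the trees of words form one abstract rooted tree. Its root carries $u_0$, and every other vertex $w$ has a predecessor $w^-$ and carries a pair $u_w$.

To each vertex other than the root assign a ball $B_w=B(t_w,\rho_w)\subseteq\mathbb R^r$. Choose them so that the doubled balls $2B_w=B(t_w,2\rho_w)$ of the successors of a vertex are disjoint and, unless this vertex is the root, lie in its ball. Within the trees of words we can take $\rho_w=\lambda\rho_{w^-}$.

Let $\chi:\mathbb R^r\to[0,1]$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Define

$$u(t)=(\gamma_t,\eta_t)=u_0+\sum_{w}\chi\Big(\frac{t-t_w}{\rho_w}\Big)(u_w-u_{w^-}).\tag{5}$$

For given $t$, the vertices with a non-zero coefficient lie on one branch, and all these coefficients except possibly the last equal $1$. So $u(t)$ either lies on an edge of the tree or is one of the limits $u_\omega$. Every $u_\omega$ is attained, at the common point of the balls along its branch. Hence, for some $\mu_0>0$,

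$$\bigcup_{t\in\mathbb R^r}\mathcal F(u(t))=\mathcal A,\qquad \mu(u(t))\ge\mu_0\quad\text{for all } t.\tag{6}$$

The quotients $\|u_w-u_{w^-}\|/\rho_w^2$ are bounded, by (4) and the choice of the radii. The second derivatives in $t$ of the terms of (5) vanish outside the pairwise disjoint shells $2B_w\setminus B_w$. The partial sums therefore have uniformly bounded second derivatives. Passing to the limit, we find $M>0$ such that

$$t\mapsto M|t|^2-\gamma_t(p)\quad(p\in\mathbb R^n),\qquad t\mapsto M|t|^2-\eta_t(p)\quad(|p|\le1)$$

are convex.

*Step 4: the constraint.* Take $T>1$ so large that all the balls $2B_w$ lie in $B(0,T-1)$. Let $Q(t)=M|t|^2$ for $|t|\le T$ and $Q(t)=2MT|t|-MT^2$ otherwise. The functions $t\mapsto Q(t)-\eta_t(p)$, $|p|\le1$, are locally convex, hence convex. It follows that

$$g(x,t)=\gamma_t^*(x)+M|t|^2,\qquad h(x,t)=\eta_t^*(x)+Q(t)$$

are real-valued suprema of jointly convex functions. Their difference is

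$$g(x,t)-h(x,t)=\gamma_t^*(x)-\eta_t^*(x)+M\big(\max\{|t|-T,0\}\big)^2.$$

By (6), the closed set $\mathcal E=\{g\le h\}$ has the projection $\mathcal A$. It is also bounded in $t$, because for $|t|\ge T$ the function $\gamma_t^*-\eta_t^*$ is independent of $t$ and bounded below.

It remains to verify $(CQ)$. We have

$$h^*(p,\tau)=\sup_t\big[\eta_t(p)+\langle\tau,t\rangle-Q(t)\big],\qquad g^*(p,\tau)=\sup_t\big[\gamma_t(p)+\langle\tau,t\rangle-M|t|^2\big].$$

If $h^*(p,\tau)$ is finite, then $|p|\le1$ and $|\tau|\le2MT$. In this case the first bracket does not increase radially for $|t|\ge T$, so its supremum may be taken over $|t|\le T$. Now (6) gives

$$g^*(p,\tau)\ge h^*(p,\tau)+\mu_0.$$

Thus $\inf\tilde g_{(p,\tau)}\le-\mu_0$, and $(CQ)$ is fulfilled. $\square$

## 5. Extended formulations and duality for compact feasible sets

We can now answer the first part of our question. The decomposition into star-shaped sets used in the proof is classical (cf. [8, Section 1.1]).

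**THEOREM 5.1** *For a non-empty compact set $\mathcal A\subseteq\mathbb R^n$, $n\ge2$, the following statements are equivalent.*

*(i) $\mathcal A$ has an extended formulation.*

*(ii) $\mathcal A$ has the cone property and its interior is connected.*

*(iii) $\mathcal A$ has an extended formulation with $2n-1$ auxiliary variables and one constraint.*

*Proof.* In view of Theorem 3.1(a), only (ii) $\Rightarrow$ (iii) needs proof.

Let $\rho$ be as in Definition 2.2, and choose a finite $\rho/2$-net in the set of centres of the balls of radius $\rho$ contained in $\mathcal A$. For $c$ in this net put

$$K(x)=\operatorname{conv}\big(\{x\}\cup B(c,\rho/2)\big),\qquad S_c=\{x:K(x)\subseteq\mathcal A\}.$$

The compact sets $S_c$ cover $\mathcal A$. Fix one of them and assume that $c=0$.

Since $K(x)\subseteq S_c$ for $x\in S_c$, the Minkowski functional $\nu$ of $S_c$ satisfies $\nu(x+e)\le\nu(x)+2|e|/\rho$. Hence $e\mapsto e/\nu(e)$ is Lipschitz on each of the $2n$ faces of $[-1,1]^n$.

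Dyadic subdivision codes the points of a face by sequences $\omega\in\{1,\dots,2^d\}^{\mathbb N}$. Let $a_\omega\in S_c$ be the image of the point with code $\omega$. Then $|a_\omega-a_{\omega'}|\le C2^{-l}$ if the first $l$ terms agree.

Let $H_\omega$ be the constant $2\operatorname{diam}\mathcal A$, and let $G_\omega$ be this constant times the Minkowski functional of $K(a_\omega)$. Then $\mathcal A_\omega=K(a_\omega)$, and conditions (i) and (iii) of Definition 4.1 hold. The inclusion

$$K(a_\omega)\subseteq\big(1+2|a_\omega-a_{\omega'}|/\rho\big)K(a_{\omega'})$$

gives condition (ii) with $\lambda=2^{-1/2}$.

The $2n$ families obtained from the faces cover $S_c$. For $r=2d+1=2n-1$ we have $b\lambda^r=2^{-1/2}<1$, and Theorem 4.1 applies. $\square$

For a formulation $(g,h)$ as in (iii) and $z^*\in\operatorname{dom}(h^*)$, the dual problem of [2] takes the form

$$(D_{z^*})\qquad\operatorname*{v-max}\ \left(-f_j^*(p_j)-(q_jg)^*\Big(q_jz^*-\frac1{k\lambda_j}\Big(\sum_{l=1}^k\lambda_lp_l,\,0\Big)\Big)+\sigma_j\right)_{j=1,\dots,k}.$$

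Its variables are $p_j\in\mathbb R^n$, $q_j,\sigma_j\in\mathbb R$ and $\lambda_j>0$, subject to

$$\sum_j\lambda_jq_j\ge0,\qquad \sum_j\lambda_j\sigma_j=h^*(z^*)\sum_j\lambda_jq_j.$$

**COROLLARY 5.1** *Let $\mathcal A$ satisfy (ii), and let $(g,h)$, which does not depend on $f$, be as in (iii). For every properly efficient solution $\bar x$ to $(P)$ there are $z^*\in\operatorname{dom}(h^*)$ and a Pareto-efficient solution to $(D_{z^*})$ with objective value $f(\bar x)$.*

*Proof.* For real-valued convex data fulfilling $(CQ)$, Theorem 4.2 in [2] states that every properly efficient value is the value of a Pareto-efficient solution to one of the duals. Apply it to a point $(\bar x,\bar t)\in\mathcal E$. The conjugate of $(x,t)\mapsto f_j(x)$ equals $f_j^*(p)$ at $(p,0)$ and is $+\infty$ elsewhere, which gives the form above. $\square$

To show that $2n-1$ cannot be lowered, we need a known endpoint estimate from the theory of Sard's theorem (cf. [1], [3]). We include its short proof.

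**LEMMA 5.1** *Let $V\subseteq\mathbb R^{2d}$ be compact and let $F:V\to\mathbb R^d$ satisfy $|F(v)-F(v')|\le C|v-v'|^2$. Then $F(V)$ has Lebesgue measure zero.*

*Proof.* Fix an integer $N\ge1$ and consider the closed cubes of a grid of mesh $s$ which meet $V$. Their total volume tends to the measure $|V|$ as $s\to0$. Call such a cube *full* if all its $N^{2d}$ subcubes of side $s/N$ meet $V$. In each of the other cubes a fixed proportion of the volume lies outside $V$, so their total volume tends to zero.

The image of the part of $V$ in any cube has measure at most $Cs^{2d}$. In a full cube, two points of $V$ are joined by a chain in $V$ with at most $CN$ steps of length at most $Cs/N$. The image then has diameter at most $Cs^2/N$ and measure at most $CN^{-d}s^{2d}$.

Summing and letting $s\to0$ gives $|F(V)|\le CN^{-d}|V|$, with $C$ independent of $N$. $\square$

Both of our examples have the following form. Write $x=(y,s)\in\mathbb R^d\times\mathbb R$ and fix a smooth convex body $K_0$ with

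$$[-2,2]^d\times[-2,0]\subseteq K_0\subseteq\{s\le0\}.$$

For a $1$-Lipschitz function $\psi\ge0$ vanishing outside $[-1,1]^d$, put

$$\mathcal A^\psi=\{(y,s)\in K_0:s\le-\psi(y)\}.$$

This is a Lipschitz domain, and it is of class $C^{1,\alpha}$ if $\psi$ is. Moreover, $\operatorname{dist}((y,0),\mathcal A^\psi)\ge\psi(y)/2$.

Suppose that $\mathcal A^\psi$ has an extended formulation with $r$ auxiliary variables. By (2), there are bounded maps $p$ and $v$ from the zeros of $\psi$ in $[-1,1]^d$ into $\mathbb R^d$ and $\mathbb R^r$ such that

$$\psi\big(y+\theta(y'-y)\big)\le2\theta\Big(|p(y')-p(y)|\,|y'-y|+|v(y')-v(y)|^2\Big).\tag{7}$$

The last component of the map $p$ in (2) has dropped out, since $(y,0)$ and $(y',0)$ have the same height.

**THEOREM 5.2** *For each $n\ge2$ there is a Lipschitz domain $\mathcal A\subseteq\mathbb R^n$ with $r(\mathcal A)=2n-1$.*

*Proof.* Take a compact nowhere dense set $Z\subseteq(-1,1)^d$ of positive measure. For each $j\ge1$ choose a finite set $Y_j\subseteq(-1,1)^d\setminus Z$ at Hausdorff distance less than $1/j$ from $Z$. All points of $Y=\bigcup_jY_j$ are isolated in $Y$, and $\overline Y\supseteq Z$.

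Let $\psi$ be the distance to $Y\cup(\mathbb R^d\setminus(-1,1)^d)$, and let $\mathcal A=\mathcal A^\psi$. By Theorem 5.1, $r(\mathcal A)\le2n-1$.

Assume that there is a formulation with $r\le2d$ auxiliary variables, and regard $v$ as a map into $\mathbb R^{2d}$. For $y,y'\in Y$ and small $\theta>0$, the left-hand side of (7) equals $\theta|y'-y|$. Split $Y$ into finitely many classes on each of which $p$ varies by at most $1/4$. Within a class, (7) yields

$$|y'-y|\le4|v(y')-v(y)|^2.$$

Thus $v(y)\mapsto y$ is a well-defined map. It extends, with the same estimate, to a compact subset of $\mathbb R^{2d}$, and the image of the extension contains the closure of the class. By Lemma 5.1 this closure has measure zero. Therefore $\overline Y$ has measure zero, a contradiction. $\square$

## 6. The case of a boundary of class $C^{1,\alpha}$

For a smoother boundary, a single value of $t$ can serve a whole Cantor set of boundary points, on which the boundary coincides with the graph of a D.C. function. The idea that Hölder functions have more regular restrictions to suitable Cantor sets appears in [4] and [5]. We need, in addition, that the D.C. decompositions depend stably on the Cantor set. This is achieved by making the sets symmetric at every scale.

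**LEMMA 6.1** *Let $0<\alpha\le1$, and let $N=aq$ with positive integers $a,q$, where $a$ is even and $a<N^\alpha$. There is $C=C(d,\alpha,a,q)$ with the following property. For every $\psi\in C^{1,\alpha}(\mathbb R^d)$ with support in $[-4,4]^d$ and norm at most $\sigma$, there are functions $\psi_\omega,E_\omega:\mathbb R^d\to\mathbb R$, $\omega\in\{1,\dots,q^d\}^{\mathbb N}$, such that*

*(a) $E_\omega$ and $E_\omega-\psi_\omega$ are convex and $C\sigma$-Lipschitz, with absolute values at most $C\sigma$ at the origin;*

*(b) $\psi_\omega\le\psi$, and at each point of $[-\frac12,\frac12]^d$ equality holds for some $\omega$;*

*(c) $|\psi_\omega-\psi_{\omega'}|+|E_\omega-E_{\omega'}|\le C\sigma N^{-(1+\alpha)l}$ if $\omega,\omega'$ agree in their first $l$ terms.*

*Proof.* By homogeneity let $\sigma=1$, and put $\varepsilon_l=N^{-l}$. Mollify $\psi$ with an even kernel supported in $B(0,\varepsilon_l)$ and subtract $C_1\varepsilon_l^{1+\alpha}$. If $C_1$ is large, the resulting smooth functions $\psi_l$ increase to $\psi$. The differences $\Delta_l=\psi_{l+1}-\psi_l\ge0$ satisfy

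$$|D^j\Delta_l|\le C\varepsilon_l^{1+\alpha-j},\qquad j=0,1,2.\tag{8}$$

The function $\psi_0$ has $C^2$-norm at most $C$ and is constant outside $[-5,5]^d$.

We first work on the line. Partition $\{1,\dots,N\}$ into $q$ classes of $a$ elements, each invariant under $i\mapsto N+1-i$. For a sequence $\kappa=(\kappa_1,\kappa_2,\dots)$ of classes, define collections of intervals as follows. Let $\mathcal I_0$ consist of $[-\frac12,\frac12]$. To obtain $\mathcal I_l$, cut each interval of $\mathcal I_{l-1}$ into $N$ equal closed parts and keep those whose numbers belong to $\kappa_l$. So $\mathcal I_l$ consists of $a^l$ intervals of length $\varepsilon_l$.

Write $3I$ for the interval concentric with $I$ and three times as long. Choose smooth functions $\chi_{l,\kappa}:\mathbb R\to[0,1]$, depending only on $\mathcal I_l$, which equal $1$ on the intervals $I\in\mathcal I_l$, vanish outside the intervals $3I$, and satisfy $|\chi_{l,\kappa}^{(j)}|\le C\varepsilon_l^{-j}$ for $j\le2$. Put

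$$m_\kappa=\mathbf 1_{[-5,5]}+\sum_{l\ge0}\varepsilon_l^{\alpha-1}\sum_{I\in\mathcal I_l}\mathbf 1_{3I},\qquad e_\kappa(y)=\frac12\int|y-y'|\,m_\kappa(y')\,dy'.$$

The integral of $m_\kappa$ equals $10+3\sum_l(aN^{-\alpha})^l<\infty$. Hence $e_\kappa$ is convex and $C$-Lipschitz, $|e_\kappa(0)|\le C$, and $e_\kappa''=m_\kappa$.

Let $\kappa,\kappa'$ agree in their first $l$ terms. Then $m_\kappa-m_{\kappa'}=\sum_{I\in\mathcal I_l}m_I$, where $m_I$ collects the contributions of the later intervals contained in $I$. The function $m_I$ is supported in $3I$, is symmetric about the midpoint of $I$, and satisfies

$$\int m_I=0,\qquad \int|m_I|\le C\varepsilon_l^\alpha.$$

In particular it annihilates affine functions. Therefore $\int|y-y'|\,m_I(y')\,dy'$ vanishes for $y\notin3I$, and it is at most $C\varepsilon_l^{1+\alpha}$ in absolute value for $y\in3I$. No point lies in more than four of the intervals $3I$, so

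$$|e_\kappa-e_{\kappa'}|\le C\varepsilon_l^{1+\alpha}.\tag{9}$$

Now identify $\omega$ with a $d$-tuple $(\kappa^1,\dots,\kappa^d)$ of such sequences, and define

$$\psi_\omega(y)=\psi_0(y)+\sum_{l\ge0}\Delta_l(y)\prod_{i=1}^d\chi_{l,\kappa^i}(y_i),\qquad E_\omega(y)=C_2\sum_{i=1}^de_{\kappa^i}(y_i).$$

Clearly $\psi_\omega\le\psi$. For $y\in[-\frac12,\frac12]^d$, choose each $\kappa^i$ so that $y_i$ is kept at every stage. Then all the products equal $1$ at $y$, which proves (b). Assertion (c) follows from (8) and (9).

By (8), the $l$-th term of the series has gradient at most $C\varepsilon_l^\alpha$ and Hessian at most $C\varepsilon_l^{\alpha-1}$ in norm. It vanishes unless every $y_i$ lies in one of the intervals $3I$ of level $l$ belonging to $\kappa^i$. For large $C_2$, its Hessian is thus dominated by that of the part of level $l$ in $E_\omega$. Likewise, the Hessian of $\psi_0$ is dominated by that of the part coming from $\mathbf 1_{[-5,5]}$. So $E_\omega-\psi_\omega$ is a convergent sum of convex functions, and (a) follows. $\square$

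**THEOREM 6.1** *Let $0<\alpha\le1$ and let $r$ be an integer with*

$$r>2(n-1)\frac{1-\alpha}{1+\alpha}.$$

*Then every domain of class $C^{1,\alpha}$ in $\mathbb R^n$ has an extended formulation with $r$ auxiliary variables and one constraint.*

*Proof.* Choose positive integers $i,j$ with

$$1-\alpha<\frac ij<\min\Big\{1,\frac{r(1+\alpha)}{2d}\Big\},$$

and put $N=2^j$, $q=2^i$, $a=2^{j-i}$. Then Lemma 6.1 applies, and the numbers $b=q^d$ and $\lambda=N^{-(1+\alpha)/2}$ satisfy $b\lambda^r<1$.

By compactness and Theorem 4.1, it suffices to cover a neighbourhood in $\mathcal A$ of each point of $\mathcal A$ by a $(b,\lambda)$-family. At an interior point $c$, take $G_\omega=0$ and let $H_\omega$ be a small positive constant.

Consider a boundary point. Families are carried into families by similarities, if the values of $G_\omega$ and $H_\omega$ are scaled like lengths. Move the point to the origin, make the tangent hyperplane horizontal, and dilate. After multiplying the local defining function by a cut-off, we may assume that $\mathcal A$ coincides in $B(0,3)$ with $\{(y,s):s\le\psi(y)\}$, where $\psi$ is as in Lemma 6.1 and $\sigma$ is as small as we wish. Put $c=(0,-1)$ and

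$$G_\omega(y,s)=3+4s+4\big(E_\omega(y)-\psi_\omega(y)\big),\qquad H_\omega(y,s)=3+4E_\omega(y).$$

For small $\sigma$ we have $c\in\operatorname{int}\mathcal A$, conditions (i) and (ii) of Definition 4.1 hold, and $|H_\omega(x)-3|\le\frac18(1+|x-c|)$. The last estimate implies

$$B(c,5/4)\subseteq\{x:2|x-c|\le H_\omega(x)\}\subseteq B(c,2).$$

The inequality $G_\omega\le H_\omega$ means $s\le\psi_\omega(y)$. By Lemma 6.1(b), the sets $\mathcal A_\omega$ are therefore contained in $\mathcal A$ and cover $\mathcal A\cap B(0,1/4)$. $\square$

The threshold in this theorem cannot be lowered.

**THEOREM 6.2** *For $n\ge2$ and $0<\alpha<1$ there is a domain $\mathcal A\subseteq\mathbb R^n$ of class $C^{1,\alpha}$ with*

$$r(\mathcal A)\ge2(n-1)\frac{1-\alpha}{1+\alpha}.$$

*Proof.* For $j\ge1$ let $w_j=4^{-j}$, $\varepsilon_j=w_j^{\,j+1}$ and $Q_j=[w_j,2w_j]^d$. Let $Q_j'$ be the concentric cube of half the side. Take rescaled copies $\chi_j\ge0$ of a fixed smooth cut-off, supported in $Q_j$ and equal to $1$ on $Q_j'$. Define

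$$\psi(y)=\sigma\sum_{j\ge1}\varepsilon_j^{1+\alpha}\chi_j(y)\sum_{i=1}^d\sin^2\frac{\pi y_i}{\varepsilon_j}.$$

The derivatives of order $l\le2$ of the $j$-th term are bounded by $C\varepsilon_j^{1+\alpha-l}$. So the terms are uniformly bounded in $C^{1,\alpha}$ and tend to zero in $C^1$. Their supports are disjoint, and hence $\psi\in C^{1,\alpha}$. Fix $\sigma>0$ so that $\psi$ is $1$-Lipschitz, and let $\mathcal A=\mathcal A^\psi$.

Consider an extended formulation of $\mathcal A$ with $r$ auxiliary variables. The points of $Q_j'\cap\varepsilon_j\mathbb Z^d$ are zeros of $\psi$. For two distinct ones $y,y'$, apply (7) with

$$\theta=\frac{\varepsilon_j}{2|y'-y|_\infty}.$$

The point $y+\theta(y'-y)$ lies in $Q_j'$, and one of its coordinates is an odd multiple of $\varepsilon_j/2$. The left-hand side of (7) is thus at least $\sigma\varepsilon_j^{1+\alpha}$. Since $|y'-y|\ge\varepsilon_j$, we obtain

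$$1\le C\left(\frac{|p(y')-p(y)|}{\varepsilon_j^{\alpha}}+\frac{|v(y')-v(y)|^2}{\varepsilon_j^{1+\alpha}}\right).$$

So the points $\big(\varepsilon_j^{-\alpha}p(y),\ \varepsilon_j^{-(1+\alpha)/2}v(y)\big)\in\mathbb R^d\times\mathbb R^r$ are separated by a distance independent of $j$. As $p$ and $v$ are bounded, a comparison of volumes gives, for large $j$,

$$(w_j/\varepsilon_j)^d\le C\,\varepsilon_j^{-\alpha d-r(1+\alpha)/2}.$$

Taking logarithms, dividing by $\log(1/\varepsilon_j)$ and letting $j\to\infty$, we get $d\le\alpha d+r(1+\alpha)/2$. This is the assertion. $\square$

**REMARK 6.1** One auxiliary variable suffices for all domains of class $C^{1,\alpha}$ when $\alpha>(2n-3)/(2n-1)$. No degree of smoothness makes it dispensable, since a spherical shell has $r(\mathcal A)=1$ by Theorem 3.1(c).

**REMARK 6.2** Put $\vartheta=2(n-1)(1-\alpha)/(1+\alpha)$. If $\vartheta$ is not a positive integer, the results above show that the largest value of $r(\mathcal A)$ among the domains of class $C^{1,\alpha}$ is $\lfloor\vartheta\rfloor+1$. Together with Theorem 5.2 and the example of a ball, this shows that $r(\mathcal A)$ takes each of the values $0,1,\dots,2n-1$.

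For the $2n-3$ exponents at which $\vartheta$ is a positive integer, the largest value is $\vartheta$ or $\vartheta+1$. We have not been able to decide which.

## References

1. Bates, S. M. (1993), Toward a Precise Smoothness Hypothesis in Sard's Theorem, *Proceedings of the American Mathematical Society* 117, 279–283.
2. Boţ, R. I. and Wanka, G. (2006), Duality for Multiobjective Optimization Problems with Convex Objective Functions and D.C. Constraints, *Journal of Mathematical Analysis and Applications* 315, 526–543.
3. Ferone, A., Korobkov, M. V. and Roviello, A. (2017), On Some Universal Morse–Sard Type Theorem, arXiv:1706.05266.
4. Kahane, J.-P. and Katznelson, Y. (2009), Restrictions of Continuous Functions, *Israel Journal of Mathematics* 174, 269–284.
5. Máthé, A. (2013), Measurable Functions Are of Bounded Variation on a Set of Dimension 1/2, *Bulletin of the London Mathematical Society* 45, 580–594.
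6. Kaufman, R. (1979), A Singular Map of a Cube onto a Square, *Journal of Differential Geometry* 14, 593–594.
7. Martinez-Legaz, J. E. and Volle, M. (1999), Duality in D.C. Programming: The Case of Several D.C. Constraints, *Journal of Mathematical Analysis and Applications* 237, 657–671.
8. Maz'ya, V. G. (1985), *Sobolev Spaces*, Springer-Verlag, Berlin.
9. Minty, G. J. (1962), Monotone (Nonlinear) Operators in Hilbert Space, *Duke Mathematical Journal* 29, 341–346.
10. Pokorný, D., Rataj, J. and Zajíček, L. (2019), On the Structure of WDC Sets, *Mathematische Nachrichten* 292, 1595–1626.
11. Robinson, S. M. (1975), An Application of Error Bounds for Convex Programming in a Linear Space, *SIAM Journal on Control* 13, 271–273.
12. Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press, Princeton.
13. Thach, P. T. (1993), D.C. Sets, D.C. Functions and Nonlinear Equations, *Mathematical Programming* 58, 415–428.
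14. Whitney, H. (1935), A Function Not Constant on a Connected Set of Critical Points, *Duke Mathematical Journal* 1, 514–517.
15. Yannakakis, M. (1991), Expressing Combinatorial Optimization Problems by Linear Programs, *Journal of Computer and System Sciences* 43, 441–466.
16. Zhang, D. (2026), Hidden Critical and Morse Equivalence behind Duality, and Interconnections among Hypergraph p-Laplacians, Zonotope, Eigenproblems and Cheeger Constants, arXiv:2606.27004.
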